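\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[theorem]{Example}

\newcommand{\K}{\mathbb{K}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Act}{\mathcal{L}}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\hp}{\mathbin{\widehat{+}}}
\newcommand{\hsum}{\mathop{\widehat{\sum}}\nolimits}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\true}{\mathit{true}}
\newcommand{\sem}[1]{[\![#1]\!]}

\begin{document}

\title{The Exact Worst-Case Size of Distinguishing Formulas\\ for a Class of Weighted Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
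Buchholz and Kemper proved that bisimilar states of a weighted automaton satisfy the same formulas of their logic CTL\$. This paper determines exactly how large a formula may have to be to distinguish two states that are not bisimilar. We consider totally ordered, zero-sum-free semirings and automata whose atomic propositions determine the initial and final weights. The alphabet is arbitrary, and size is the number of propositions and modal operators in the syntax tree. The answer depends on the semiring only through one property. If addition is not cancellative, the worst case for $n$ states is exactly $2^{n-2}$. If it is cancellative, as for probabilistic automata, the worst case is an explicit number of order $\varphi^{n/2}$, where $\varphi$ is the golden ratio, and four labels suffice to attain it. For states that are separated by a fixed number $d\ge2$ of partition refinement rounds, the gap is wider: the worst case is $\Theta(n^{d-1})$ without cancellation and $(1+o(1))(\log_2 n)^{d-1}$ with it. Formulas that meet these bounds can be computed, with shared subformulas, in polynomially many semiring operations.
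\end{abstract}

\section{Introduction}

Bisimulation and temporal logic are two standard ways to describe the behavior of a finite state system, and the connection between them is used in both directions. A model checker may replace a system by a smaller bisimilar one, because no formula can tell them apart. An equivalence checker may explain a negative answer by a formula that holds in only one of two states. Such formulas exist for labeled transition systems \cite{HM}, Kripke structures \cite{BCG}, probabilistic systems \cite{LS,DEP} and large classes of coalgebras \cite{Sch}. How useful they are depends on how large they are.

Weighted automata cover many system types at once, since the transition weights may come from different semirings. Buchholz and Kemper \cite{BK} defined the logic CTL\$ for these automata. It has an operator that measures the weight of one step and until operators that measure the weight of paths. Their main theorem \cite[Theorem 5.3]{BK} says that bisimilar states satisfy the same formulas. It makes no statement about states that are not bisimilar.

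Distinguishing formulas have been studied in several related settings. Cleaveland \cite{Cle} extracts them from partition refinement. Wi{\ss}mann, Milius and Schr\"oder \cite{WMS} do so for coalgebras, including weighted systems, and Forster et al.\ \cite{FSWKN} do so for behavioral distances. These constructions are efficient because subformulas are shared. If a formula is written out, it can be exponentially large. For transition systems, Figueira and Gor\'{\i}n \cite{FG} showed that this is unavoidable, and Goranko and Kuijer \cite{GK} gave exponential upper and lower bounds for several temporal logics. Bordais and Neider \cite{BN} bound the number of distinct subformulas by $2^n$ in arbitrary fragments of modal logic. Martens and Groote \cite{MG} showed that minimizing the size is NP-hard, whereas the depth can be minimized efficiently. The work closest to ours is \cite{WMS}. It contains a Fibonacci lower bound for transition systems, and it shows that cancellative weights allow formulas in which conjunction is the only connective. However, it derives no better bound on the written size from this, and it leaves lower bounds for weighted systems open. To our knowledge, the exact worst case has not been determined for any semiring, not even the Boolean one.

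In this paper, we determine it for every totally ordered, zero-sum-free semiring. This class contains all semirings that meet the assumptions of the model checking algorithms in \cite[Section 4]{BK}. We require that the atomic propositions determine the initial and final weights, since the converse of the theorem of Buchholz and Kemper can fail otherwise. Size is the number of occurrences of propositions and of step and until operators. For automata with at most $n$ states over arbitrary finite alphabets, the worst-case size of a smallest distinguishing formula is as follows, where $\varphi=(1+\sqrt5)/2$.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
addition is & not cancellative & cancellative\\ \hline
all non-bisimilar pairs & $2^{n-2}$ & $\tau(n)-1=\Theta(\varphi^{n/2})$\\
pairs separated in $d$ rounds & $\sim (n/(d-1))^{d-1}$ & $\sim(\log_2 n)^{d-1}$\\ \hline
\end{tabular}
\end{center}
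Here $\tau$ is an explicit integer sequence, and $\sqrt\varphi\approx1.272$. The second row refers to a fixed number $d\ge2$ of refinement rounds and to $n\to\infty$. The upper bounds use no until operators, and the lower bounds hold for all of CTL\$. Thus cancellation does more than simplify the syntax. It lowers the base of the exponential, and for a fixed number of rounds it turns polynomial size into polylogarithmic size.

The proof identifies the worst case with an extremal problem on acyclic graphs. Such a graph records which formulas occur in the argument of which other formulas. Without cancellation, an automaton can enforce a given graph with one state per vertex and one further state. With cancellation, a conjunction of $k$ formulas costs one state for each of its $2^k$ subconjunctions. To show that this cost cannot be avoided, we use the order-shattered sets of Anstee, R\'onyai and Sali \cite{ARS}.

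The next two sections fix the automata model and the logic. Section~\ref{sec:alg} presents the algorithm that constructs distinguishing formulas. Section~\ref{sec:main} gives the matching automata and proves the main result, Theorem~\ref{thm:main}. In Section~\ref{sec:ex}, we turn to specific semirings and to small alphabets. Section~\ref{sec:concl} concludes.

\section{Weighted Automata}

We write $\hp$ for the addition of a semiring $\K$, juxtaposition for its multiplication, and $\zero\ne\one$ for the neutral elements. For a nonnegative integer $k$ and $p\in\K$, $k\cdot p$ is the sum of $k$ copies of $p$. Throughout, $\K$ is totally ordered and \emph{zero-sum-free}, i.e., $p\hp q=\zero$ implies $p=q=\zero$. The latter holds whenever addition preserves the order and $\zero$ is the least element.

\begin{definition}
$\K$ is \emph{cancellative} if $p\hp r=q\hp r$ implies $p=q$.
\end{definition}

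The natural numbers and the nonnegative reals are cancellative. An idempotent semiring is not, because $\zero\hp\one=\one\hp\one$.

\begin{definition}
A \emph{weighted automaton} over $\K$ and a finite alphabet $\Act$ has a finite state set $\St$, a transition function $T:\St\times\Act\times\St\to\K$, initial and final weights $\alpha,\beta:\St\to\K$, and for each state $x$ a finite set $AP(x)$ of atomic propositions. It is \emph{visible} if $AP(x)=AP(y)$ implies $\alpha(x)=\alpha(y)$ and $\beta(x)=\beta(y)$.
\end{definition}

A transition exists if its weight is not $\zero$. We use the matrices $\M_a(x,y)=T(x,a,y)$ and $\M=\hsum_{a}\M_a$. For $C\subseteq\St$, we put $\M_a(x,C)=\hsum_{y\in C}\M_a(x,y)$, and likewise for other matrices.

\begin{definition}[\cite{BK}]
An equivalence relation on $\St$ is a \emph{bisimulation} if related states $x,y$ agree on $AP$, $\alpha$ and $\beta$ and satisfy $\M_a(x,C)=\M_a(y,C)$ for all labels $a$ and all classes $C$. We write $x\sim y$ if some bisimulation relates $x$ and $y$.
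\end{definition}

Every automaton can be made visible by adding propositions for the values of $\alpha$ and $\beta$, and this does not change $\sim$.

Partition refinement computes $\sim$ in rounds. Let $\sim_0$ relate all states. Let $x\sim_{k+1}y$ hold if $AP(x)=AP(y)$ and $\M_a(x,C)=\M_a(y,C)$ for all labels $a$ and all classes $C$ of $\sim_k$. By induction, $\sim_{k+1}$ refines $\sim_k$, and every bisimulation is contained in every $\sim_k$. If there are at most $n$ states, the sequence is constant from $\sim_{n-1}$ on. For a visible automaton, this last relation is a bisimulation and therefore equals $\sim$.

\section{Valued Computational Tree Logic}

We recall the logic of \cite{BK} and define the size of its formulas.

\begin{definition}
The formulas of CTL\$ are $\true$, the atomic propositions, and
\[
\neg\Phi,\qquad \Phi_1\vee\Phi_2,\qquad [a]_{\bowtie p}.\Phi,\qquad
\Phi_1\,U^t_{\bowtie p}\,\Phi_2,\qquad \Phi_1\,AU^t_{\bowtie p}\,\Phi_2,
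\]
where $a\in\Act$, $p\in\K$, $t\in\mathbb N\cup\{\infty\}$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$. The \emph{size} $|\Phi|$ is the number of occurrences of atomic propositions and of the operators $[a]$, $U$ and $AU$ in the syntax tree of $\Phi$.
\end{definition}

Conjunction is derived as usual, and the empty conjunction is $\true$. For Hennessy--Milner logic, $|\Phi|$ is the size measure of \cite{MG}. After double negations and redundant constants are removed, the whole syntax tree has $O(|\Phi|+1)$ nodes.

Let $\sem\Phi$ be the set of states that satisfy $\Phi$. The \emph{step formula} $[a]_{\bowtie p}.\Phi$, with \emph{argument} $\Phi$, holds in $x$ if $\M_a(x,\sem\Phi)\bowtie p$. For the until operators, let $Y=\sem{\Phi_1\wedge\neg\Phi_2}$. Let $\mathbf P$ and $\mathbf Q$ agree with $\M$ on $Y\times Y$ and on $Y\times\sem{\Phi_2}$, respectively, and be $\zero$ elsewhere. Then $\Phi_1\,U^t_{\bowtie p}\,\Phi_2$ holds in $x$ if $w(x)\bowtie p$, where\footnote{For $x\models\Phi_2$ and $t>0$, the matrix expression in \cite{BK} gives $\zero$, whereas the algorithm there uses $\alpha(x)\beta(x)$. We follow the algorithm. We use the until operators only through Lemma~\ref{lem:until}, which holds under both conventions.}
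\[
w(x)=\begin{cases}\alpha(x)\beta(x)&\text{if }x\models\Phi_2,\\
\alpha(x)\,\hsum_{0\le k<t}(\mathbf P^k\mathbf Q\beta)(x)&\text{otherwise.}\end{cases}
\]
The bound $t=\infty$ is admitted when the sums are defined. The operator $AU$ requires in addition that every maximal path from $x$ reaches $\sem{\Phi_2}$ in at most $t$ steps and stays in $Y$ before that.

A formula \emph{separates} two states if it holds in exactly one of them. A formula without $U$ and $AU$ is \emph{until-free}. Its \emph{depth} is $0$ for $\true$ and $1$ for a proposition; Boolean connectives take the maximum, and a step operator adds $1$. By induction, an until-free formula of depth at most $k$ does not separate states related by $\sim_k$.

\begin{lemma}\label{lem:until}
Let $\Rel$ be an equivalence relation on $\St$. Suppose that related states $x,y$ agree on $\Phi_1,\Phi_2,\alpha,\beta$ and satisfy $\M(x,C)=\M(y,C)$ for all classes $C$. Then related states agree on $\Phi_1\,U^t_{\bowtie p}\,\Phi_2$ and on $\Phi_1\,AU^t_{\bowtie p}\,\Phi_2$.
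\end{lemma}
\begin{proof}
If a vector $\mathbf u$ has a constant value $u_C$ on each class $C$, then $(\mathbf P\mathbf u)(x)=\hsum_C\mathbf P(x,C)u_C$ is constant on classes too. The same holds for $\mathbf Q$. Hence all vectors $\mathbf P^k\mathbf Q\beta$ are constant on classes, and so is $w$. Since $\K$ is zero-sum-free, $x$ has a transition into $C$ exactly if $\M(x,C)\neq\zero$. The maximal paths from related states therefore run through the same sequences of classes, which settles the additional condition of $AU$.
\end{proof}

By induction on formulas, the lemma yields the theorem of Buchholz and Kemper that bisimilar states satisfy the same formulas. The converse needs an assumption such as visibility.

\begin{example}
Take two states without transitions and without propositions. Give both the initial weight $\zero$, and give them different final weights. They are not bisimilar. All weights that occur in the semantics are $\zero$, so no formula separates them.
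\end{example}

For the lower bounds, we use automata on which the until operators are of no help. An occurrence of a step formula in $\Phi$ is \emph{outermost} if it does not lie inside another step formula. The sizes of the outermost step formulas add up to at most $|\Phi|$.

\begin{definition}
An automaton is \emph{flat} if all sets $AP(x)$ are empty, $\alpha$ and $\beta$ are constant, and all rows of $\M$ are equal.
\end{definition}

\begin{lemma}\label{lem:flat}
If $\Phi$ separates two states of a flat automaton, then one of its outermost step formulas separates them.
\end{lemma}
\begin{proof}
In a flat automaton, Lemma~\ref{lem:until} applies to the relation of agreeing on $\Phi_1$ and $\Phi_2$. So an until formula separates two states only if $\Phi_1$ or $\Phi_2$ does. The same is true for Boolean connectives, and $\true$ and the propositions separate nothing. The claim follows by induction on $\Phi$.
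\end{proof}

\section{Constructing CTL\$ Formulas}\label{sec:alg}

We construct a list of formulas, each of which may use earlier ones in its argument. The following notion describes the dependencies in such a list.

\begin{definition}
A \emph{scheme} is a finite directed acyclic graph. For a vertex $v$ with set of children $\ch(v)$, the \emph{size} and the \emph{height} are
\[
s(v)=1+\sum_{u\in\ch(v)}s(u),\qquad h(v)=1+\max_{u\in\ch(v)}h(u),
\]
where the empty maximum is $0$. The \emph{faces} of a scheme are the empty set, the singletons, and all subsets of the sets $\ch(v)$. The \emph{cost} of a scheme is its number of faces if $\K$ is cancellative, and its number of vertices plus one otherwise. For $n\ge2$ and $d\geq1$, let $S_\K(n,d)$ be the largest size of a vertex of height at most $d$ in a scheme of cost at most $n$.
\end{definition}

A scheme of cost at most $n$ has at most $n-1$ vertices, so $d=n-1$ imposes no restriction.

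\begin{example}\label{ex:scheme}
Let $\ch(1)=\emptyset$, $\ch(2)=\{1\}$ and $\ch(3)=\{1,2\}$. The sizes are $1,2,4$. The faces are $\emptyset,\{1\},\{2\},\{3\},\{1,2\}$. The cost is $5$ over the nonnegative reals and $4$ over the Boolean semiring.
\end{example}

In the cancellative case, the algorithm needs a small supply of conjunctions that is closed under omitting conjuncts. For $X\subseteq\{0,1\}^m$, define a family $\Delta(X)$ of subsets of $\{1,\dots,m\}$ as follows. For $m=0$, let $\Delta(X)=\emptyset$ if $X$ is empty, and $\Delta(X)=\{\emptyset\}$ otherwise. For $m>0$, put $X^i=\{z\in\{0,1\}^{m-1}:(z,i)\in X\}$ and
\begin{equation}\label{eq:delta}
\Delta(X)=\Delta(X^0\cup X^1)\ \cup\ \{H\cup\{m\}:H\in\Delta(X^0\cap X^1)\}.
\end{equation}
Up to the order of the coordinates, these are the order-shattered sets of \cite{ARS}. The next lemma is known from that theory. We include a proof because we need integer coefficients.

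\begin{lemma}\label{lem:delta}
$\Delta(X)$ has $|X|$ members and is closed under subsets. Every function $g:X\to\mathbb Z$ is an integer combination of the monomials $\prod_{i\in H}z_i$ with $H\in\Delta(X)$.
\end{lemma}
\begin{proof}
We use induction on $m$; the case $m=0$ is clear. The count follows from $|X^0\cup X^1|+|X^0\cap X^1|=|X|$. By (\ref{eq:delta}) and induction, $X\subseteq X'$ implies $\Delta(X)\subseteq\Delta(X')$. In particular $\Delta(X^0\cap X^1)\subseteq\Delta(X^0\cup X^1)$. Both families are closed under subsets, so $\Delta(X)$ is too.

On $X^0\cap X^1$, the function $g(z,1)-g(z,0)$ agrees with an integer combination $f$ of the monomials from $\Delta(X^0\cap X^1)$. On $X$, the function $g(z,z_m)-z_mf(z)$ then depends only on $z\in X^0\cup X^1$. It is therefore an integer combination of the monomials from $\Delta(X^0\cup X^1)$.
\end{proof}

\paragraph{An algorithm to compute distinguishing formulas.}
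As in \cite{Cle}, formulas are built during partition refinement. The algorithm keeps a list $\Psi_1,\dots,\Psi_m$ of formulas, called \emph{tests}. A \emph{block} is a maximal set of states that agree on all tests. Let $X_m\subseteq\{0,1\}^m$ be the set of vectors of truth values that occur, so $|X_m|$ is the number of blocks. The \emph{admissible arguments} of the list are the following.
\begin{itemize}
\item If $\K$ is not cancellative, there is one for each block. It is the conjunction that defines the block and contains each test once, negated or not.
\item If $\K$ is cancellative, they are the conjunctions $\bigwedge_{i\in H}\Psi_i$ with $H\in\Delta(X_m)$.
\end{itemize}
For an automaton with at most $n$ states, we start with the empty list and proceed as follows.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item for ($k=1$ to $n-1$) do
\item \quad $\Gamma:=$ the admissible arguments of the current list;
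\item \quad $\Lambda:=\bigcup_x AP(x)\ \cup\ \{[a]_{\ge p}.\Theta: a\in\Act,\ \Theta\in\Gamma,\ p=\M_a(x,\sem\Theta)\text{ for some }x\}$;
\item \quad for (all $\Psi\in\Lambda$) do
\item \qquad if ($\Psi$ separates two states of one current block) then append $\Psi$;
\end{enumerate}
The tests form a scheme, in which the children of a test are the tests used as conjuncts of its argument. A proposition has no children. The size and the depth of a test are the size and the height of its vertex.

\begin{theorem}\label{thm:upper}
After round $k$, the blocks are the classes of $\sim_k$. The scheme of the tests has cost at most $n$. Consequently, if $x\not\sim_d y$, then some test of depth at most $d$ and size at most $S_\K(n,d)$ separates $x$ and $y$.
\end{theorem}
\begin{proof}
The first claim holds for $k=0$. Assume it for $k-1$. The tests of the first $k$ rounds have depth at most $k$, so they do not separate states related by $\sim_k$.

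Conversely, let $x,y$ lie in one block after round $k$. They agree on every member of $\Lambda$, whether it was appended or not. So $AP(x)=AP(y)$. Moreover,
\begin{equation}\label{eq:agree}
\M_a(x,\sem\Theta)=\M_a(y,\sem\Theta)\qquad\text{for all }a\in\Act,\ \Theta\in\Gamma,
\end{equation}
since otherwise the larger value would be a threshold that separates $x$ and $y$. Let $C$ be a class of $\sim_{k-1}$. We have to show $\M_a(x,C)=\M_a(y,C)$. If $\K$ is not cancellative, this is an instance of (\ref{eq:agree}). If $\K$ is cancellative, we apply Lemma~\ref{lem:delta} to the indicator function $1_C$ and move the negative terms to the left. This gives nonnegative integers $i_\Theta,j_\Theta$ with
\[
1_C+\sum_{\Theta\in\Gamma}i_\Theta 1_{\sem\Theta}=\sum_{\Theta\in\Gamma}j_\Theta 1_{\sem\Theta}.
\]
For every state $z$, it follows that
\[
\M_a(z,C)\hp\hsum_{\Theta}\,i_\Theta\cdot\M_a(z,\sem\Theta)=\hsum_{\Theta}\,j_\Theta\cdot\M_a(z,\sem\Theta),
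\]
because each entry of row $z$ is added equally often on both sides. We take $z=x$ and $z=y$, use (\ref{eq:agree}), and cancel. This proves $x\sim_k y$.

Each new test increases the number of blocks, so there are at most $n-1$ tests. This bounds the cost if $\K$ is not cancellative. Let $\K$ be cancellative. We have $X_j^0\cup X_j^1=X_{j-1}$, and $X_j^0\cap X_j^1\ne\emptyset$ because $\Psi_j$ splits a block. By (\ref{eq:delta}), $\Delta(X_{j-1})\subseteq\Delta(X_j)$ and $\{j\}\in\Delta(X_j)$. Hence the final family $\Delta(X_m)$ contains all singletons and all sets of children. It is closed under subsets, so it contains all faces, and it has $|X_m|\le n$ members.
\end{proof}

In each round, $\Gamma$ has at most $n$ members and $\Lambda$ has at most $|\Act|n^2$ step formulas. The sets on one level of the recursion (\ref{eq:delta}) have $|X|$ elements in total, and empty sets need not be expanded. So the algorithm needs polynomially many elementary steps and semiring operations, if each test is stored with pointers to its children.

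\section{Bisimulation and the Size of Formulas}\label{sec:main}

We now show that the bound of Theorem~\ref{thm:upper} is exact, even if until operators are allowed, and we evaluate it.

\begin{definition}
For $n\ge2$ and $d\ge1$, let $L_\K(n,d)$ be the least number $\ell$ such that in every visible automaton over $\K$ with at most $n$ states and any finite alphabet, any two states with $x\not\sim_d y$ are separated by a CTL\$ formula of size at most $\ell$. The number $L_\K(n)=L_\K(n,n-1)$ is the corresponding bound for all pairs with $x\not\sim y$.
\end{definition}

The next two lemmas turn an arbitrary scheme into an automaton whose number of states is the cost of the scheme. In both, there are no propositions, and $\alpha$ and $\beta$ are arbitrary constants.

\begin{lemma}\label{lem:non}
Let $\K$ not be cancellative, and consider a scheme with vertex set $V$. There is a flat automaton with states $V\cup\{\top\}$ such that, for every $v\in V$, we have $v\not\sim_{h(v)}\top$, and every formula that separates $v$ and $\top$ has size at least $s(v)$.
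\end{lemma}
\begin{proof}
Choose $p\ne q$ and $r$ with $p\hp r=q\hp r$. Each vertex $v$ has two labels $a_v,\bar a_v$. For every state $x$, let
\[
T(x,a_v,u)=T(x,\bar a_v,u)=r\quad\text{for }u\in\ch(v),
\]
\[
\big(T(x,a_v,\top),\,T(x,\bar a_v,\top)\big)=\begin{cases}(p,q)&\text{if }x\ne v,\\(q,p)&\text{if }x=v.\end{cases}
\]
All other weights are $\zero$. The rows of $\M_{a_v}\hp\M_{\bar a_v}$ are equal, so the automaton is flat.

Define $\Psi_v=[a_v]_{=p}.\bigwedge_{u\in\ch(v)}\Psi_u$, which has depth $h(v)$. By induction, $\Psi_v$ fails exactly in state $v$. Indeed, its argument holds in $\top$ and in no child of $v$, so the measured weight is $T(x,a_v,\top)$. Thus $v\not\sim_{h(v)}\top$.

We prove the size bound by induction on $h(v)$. By Lemma~\ref{lem:flat}, it suffices to consider a step formula that separates $v$ and $\top$. Its label is $a_v$ or $\bar a_v$, because the two states have equal rows for all other labels. Let $\Theta$ be its argument. The two rows differ only in column $\top$, so $\top\models\Theta$. No child of $v$ satisfies $\Theta$, since otherwise $p\hp r=q\hp r$ would make the two measured weights equal. So $\Theta$ separates $\top$ from each $u\in\ch(v)$, and some outermost step formula of $\Theta$ does the same. That formula has label $a_u$ or $\bar a_u$ and size at least $s(u)$. Different children give different labels and hence different occurrences. Therefore $1+|\Theta|\ge s(v)$.
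\end{proof}

With cancellation, no weight can hide a difference between two others. We use instead that the even and the odd subsets of a set look alike as soon as one element is ignored. This device is familiar from the gadgets of Cai, F\"urer and Immerman \cite{CFI}. Call a coloring of the vertices of a scheme \emph{proper} if two different vertices of the same color never lie in a common face and never have the same set of children. An injective coloring is proper.

\begin{lemma}\label{lem:can}
Let $\K$ be cancellative, and consider a scheme with a proper coloring. There is a flat automaton whose states are the faces, with two labels per color, such that for every vertex $v$ we have $\{v\}\not\sim_{h(v)}\emptyset$, and every formula that separates $\{v\}$ and $\emptyset$ has size at least $s(v)$.
\end{lemma}
\begin{proof}
For a vertex $v$, put
\[
E_v=\{G\subseteq\ch(v):|\ch(v)\setminus G|\text{ even}\},\qquad
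O_v=\{G\subseteq\ch(v):|\ch(v)\setminus G|\text{ odd}\}.
\]
For a face $F$, let $(N_v(F),\bar N_v(F))$ be $(E_v,O_v)$ if $v\in F$, and $(O_v,E_v)$ otherwise. Fix a weight $e\ne\zero$. For each color $c$, with vertex set $V_c$, define
\begin{align*}
T(F,a_c,G)&=|\{v\in V_c:G\in N_v(F)\}|\cdot e,\\
T(F,\bar a_c,G)&=|\{v\in V_c:G\in\bar N_v(F)\}|\cdot e.
\end{align*}
Then $\M(F,G)=|\{v:G\subseteq\ch(v)\}|\cdot e$ does not depend on $F$, so the automaton is flat. The rows of $F$ for the labels of color $c$ depend only on $F\cap V_c$, and this set has at most one element.

We first construct, by induction on the height, a formula $\Psi_v$ of depth $h(v)$ that holds exactly in the faces containing $v$. Let $c$ be the color of $v$. The conjunction of the $\Psi_u$ with $u\in\ch(v)$ defines the set $B$ of faces that contain $\ch(v)$, and
\begin{equation}\label{eq:count}
\M_{a_c}(F,B)=\Big(\sum_{w\in V_c}|N_w(F)\cap B|\Big)\cdot e.
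\end{equation}
For $w\in V_c\setminus\{v\}$ we have $\ch(w)\ne\ch(v)$. So among the sets $G$ with $\ch(v)\subseteq G\subseteq\ch(w)$, if there are any, both parities are equally frequent. The term of $w$ is thus independent of $F$. The term of $v$ is $1$ if $v\in F$ and $0$ otherwise. Hence there is a $q\in\K$ such that (\ref{eq:count}) equals $q\hp e$ if $v\in F$, and $q$ otherwise. These values differ by cancellation. We can take $\Psi_v=[a_c]_{=q\hp e}.\bigwedge_{u\in\ch(v)}\Psi_u$, and $\{v\}\not\sim_{h(v)}\emptyset$ follows.

We prove the size bound by induction on $h(v)$. By Lemma~\ref{lem:flat}, it suffices to consider a step formula that separates $\{v\}$ and $\emptyset$. Let $\Theta$ be its argument. The rows of the two states differ only by the exchange of $E_v$ and $O_v$, so
\begin{equation}\label{eq:unbalanced}
|E_v\cap\sem\Theta|\ne|O_v\cap\sem\Theta|.
\end{equation}
Let $u\in\ch(v)$. Adding or removing $u$ is a bijection between $E_v$ and $O_v$. By (\ref{eq:unbalanced}), $\Theta$ separates $G$ and $G\cup\{u\}$ for some $G\subseteq\ch(v)\setminus\{u\}$. By Lemma~\ref{lem:flat}, so does an outermost step formula $\Theta_u$ of $\Theta$. Its label has the color of $u$, because the two faces have equal rows for all other colors. Since $G$ contains no vertex of that color, the rows of $G$ and $G\cup\{u\}$ for this label are the rows of $\emptyset$ and $\{u\}$. Hence $\Theta_u$ separates $\emptyset$ and $\{u\}$, and $|\Theta_u|\ge s(u)$. The children of $v$ have different colors, so the $\Theta_u$ are different occurrences. Therefore $1+|\Theta|\ge s(v)$.
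\end{proof}

\begin{example}
Give the vertices of Example~\ref{ex:scheme} different colors. Under the label $a_3$, state $\{3\}$ moves to $\emptyset$ and $\{1,2\}$, while every other state moves to $\{1\}$ and $\{2\}$. An argument that observes only vertex $1$, or only vertex $2$, receives the same weight in both cases. So separating $\{3\}$ from $\emptyset$ takes size $1+s(1)+s(2)=4$. By Theorem~\ref{thm:main} below, this is the worst case for five states and a cancellative semiring.
\end{example}

It remains to solve the extremal problem for faces. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers. Define $\tau(1)=1$ and, for $n\ge2$,
\begin{equation}\label{eq:tau}
\tau(n)=\max_{0\le k\le(n-2)/2}\big(F_{k+2}\,\tau(n-1-2k)+F_{k+1}\big).
\end{equation}
The term $k=0$ shows that $\tau$ is increasing. The recurrence gives the following values.
\begin{center}
\begin{tabular}{c|ccccccccccc}
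$n$&1&2&3&4&5&6&7&8&9&10&11\\
$\tau(n)$&1&2&3&4&5&7&9&11&15&19&23\\ \hline
$n$&12&13&14&15&16&17&18&19&20&21&22\\
$\tau(n)$&31&39&48&63&79&99&127&160&203&259&328
\end{tabular}
\end{center}

\begin{lemma}\label{lem:tau}
For $n\ge2$, the largest size of a vertex in a scheme with at most $n$ faces is $\tau(n)-1$. It is attained by a scheme that has a proper coloring with two colors. For $n\ge19$,
\begin{equation}\label{eq:closed}
\tau(n)=\begin{cases}7F_{k+2}+F_{k+1}&\text{if }n=2k+7,\\ 15F_{k+2}+F_{k+1}&\text{if }n=2k+10.\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
We compare schemes with sequences of moves on pairs of integers. A sequence starts with the pair $(1,2)$, at price $2$. An \emph{increment} $(a,b)\mapsto(b,b+1)$ has price $1$, and a \emph{sum move} $(a,b)\mapsto(b,a+b)$ has price $2$. Both moves are monotone for the componentwise order.

The largest second component that can be reached at total price at most $n$ is $\tau(n)$. To see this, cut a sequence after its last increment, or at the start if there is none, and let $k$ sum moves follow. At the cut, the pair is $(b,b+1)$, and by induction the largest possible $b$ is $\tau(n-1-2k)$. Here the start corresponds to $b=1=\tau(1)$. The sum moves then produce the second component $F_{k+2}b+F_{k+1}$, as in (\ref{eq:tau}).

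\emph{From sequences to schemes.} Both moves send $(1,2)$ to $(2,3)$, so we may assume that the first move, if any, is an increment. Start with one vertex. For an increment, add a vertex whose only child is the last vertex. For a sum move, add a vertex whose children are the last two vertices. The second component of the pair is always $s(v)+1$ for the last vertex $v$. The number of faces equals the price, because each move adds a singleton and each sum move also adds a pair of consecutive vertices. All sets of children are different, so alternating two colors is proper.

\emph{From schemes to sequences.} Number the vertices of an arbitrary scheme as $v_1,v_2,\dots$ by nondecreasing size. Children then precede their parents. Put $t_0=1$ and $t_j=s(v_j)+1$. Let $c_j\ge1$ be the number of faces whose last element is $v_j$, and put $n_j=2+c_1+\dots+c_{j-1}$. This is at most the number of faces. Call a pair \emph{$n$-bounded} if it is componentwise at most a pair that can be reached at price at most $n$. We show by induction that $(t_{j-1},t_j)$ is $n_j$-bounded, which gives $t_j\le\tau(n_j)$.

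This is clear for $j=1$. If $j>1$ and $v_j$ has no children, the pair is $(2,2)$, which is $3$-bounded, and $n_j\geq3$. Otherwise, let $v_j$ have $k\ge1$ children, of which $v_i$ is the last. The subsets of $\ch(v_j)$ that contain $v_i$ show that $c_i\ge2^{k-1}$. If $k=1$, an increment turns $(t_{i-1},t_i)$ into $(t_i,t_j)$. If $k\ge2$, then
\[
t_j\le 2+(t_i-1)+(k-1)(t_{i-1}-1)\le t_i+(k-1)t_{i-1}.
\]
In this case, $k-1$ sum moves turn $(t_{i-1},t_i)$ into a pair that is at least $(t_i,t_j)$, and their price is $2(k-1)\le2^{k-1}$. In both cases the price is at most $c_i$, so $(t_i,t_j)$ is $n_{i+1}$-bounded. If $i=j-1$, we are done. If $i<j-1$, then $n_j\ge n_{i+1}+1$, and one further increment gives a pair that is at least $(t_j,t_j+1)\ge(t_{j-1},t_j)$.

\emph{The closed form.} Let $\gamma(n)$ be the right side of (\ref{eq:closed}). Since $\tau(6)=7$ and $\tau(9)=15$, it is one of the terms in (\ref{eq:tau}), so $\tau(n)\ge\gamma(n)$. The table shows equality for $19\le n\le22$. A term of (\ref{eq:tau}) with $k\ge2$ is the sum of the term $k-1$ for $n-2$ and the term $k-2$ for $n-4$. Hence, for $n\ge23$,
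\[
\tau(n)\le\max\{\tau(n-1)+1,\ 2\tau(n-3)+1,\ \tau(n-2)+\tau(n-4)\}.
\]
We have $\gamma(n)=\gamma(n-2)+\gamma(n-4)$. For $n=22,23,24,25$, the difference $\gamma(n)-\gamma(n-1)$ is $69,91,112,147$, and $\gamma(n)-2\gamma(n-3)$ is $8,13,13,22$. Both differences obey the recurrence of $\gamma$, so they stay positive. By induction, $\tau(n)\le\gamma(n)$ for all $n\ge23$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\K$ be a totally ordered, zero-sum-free semiring, and let $n\ge2$. For $2\le d\le n-1$, put $\mu=1+(n-2)/(d-1)$.
\begin{enumerate}
\item Two states of a visible automaton with at most $n$ states are bisimilar if and only if they satisfy the same CTL\$ formulas. Moreover, $L_\K(n,d)=S_\K(n,d)$ for all $d\ge1$. If $x\not\sim_d y$, the algorithm of Section~\ref{sec:alg} finds a separating until-free formula of depth at most $d$ and size at most $L_\K(n,d)$.
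\item If $\K$ is not cancellative, then
\[
L_\K(n)=2^{n-2}.
\]
If $2\le d\le n-1$ and $n-2=\ell(d-1)+\rho$ with $0\le\rho<d-1$, then
\[
\lfloor\mu\rfloor^{d-1}\ \le\ L_\K(n,d)=(\ell+2)^{\rho}(\ell+1)^{d-1-\rho}\ \le\ \mu^{d-1}.
\]
\item If $\K$ is cancellative, then
\[
L_\K(n)=\tau(n)-1=\Theta(\varphi^{n/2}),
\]
and this value is attained with four labels. For $2\le d\le n-1$,
\[
\lfloor\log_2\mu\rfloor^{d-1}\ \le\ L_\K(n,d)\ \le\ (2+\log_2\mu)^{d-1}.
\]
The upper bounds need only $\true$, propositions, $\wedge$ and $[a]_{\ge p}$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Bisimilar states satisfy the same formulas, as noted after Lemma~\ref{lem:until}. Theorem~\ref{thm:upper} separates all other pairs and gives $L_\K(n,d)\le S_\K(n,d)$. Flat automata are visible, so the reverse inequality follows from Lemma~\ref{lem:non}, or from Lemma~\ref{lem:can} with an injective coloring.

2. The size $s(v)$ is the number of directed paths that start in $v$, including the trivial one. Let $h(v)\le d$, and let $k_i$ be the number of vertices other than $v$ of height $i$. After $v$, a path contains at most one vertex of each height $1,\dots,d-1$, and these vertices determine it. Hence
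\[
s(v)\le\prod_{i=1}^{d-1}(1+k_i),\qquad \sum_{i=1}^{d-1}k_i\le n-2.
\]
The product is attained by layers of $k_1,\dots,k_{d-1}$ vertices below $v$, where every vertex has all vertices of lower layers as children. It is largest if the $k_i$ add up to $n-2$ and differ by at most one. This gives the stated value. Its factors are at least $\ell+1=\lfloor\mu\rfloor$ and have mean $\mu$, which gives the two estimates. For $d=n-1$ the value is $2^{n-2}$. The remaining case is $L_\K(2)=S_\K(2,1)=1$.

3. The value of $L_\K(n)$ follows from part 1 and Lemma~\ref{lem:tau}, and its order of growth from (\ref{eq:closed}). Two colors give four labels in Lemma~\ref{lem:can}. The tests of the algorithm use only the listed operators.

For the lower bound on $L_\K(n,d)$, put $k=\lfloor\log_2\mu\rfloor\ge1$. Take $d-1$ layers of $k$ vertices and one vertex $v$ on top. The children of a vertex are the vertices of the layer directly below it. There are $2+(d-1)(2^k-1)\le n$ faces, and $s(v)\ge k^{d-1}$.

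For the upper bound, consider a scheme with at most $n$ faces, numbered by nondecreasing size, and a vertex $w_1$ of height at most $d$. Let $w_{j+1}$ be the last child of $w_j$, until a vertex $w_g$ without children is reached. Then $g\le d$. Put $k_j=|\ch(w_j)|$ for $j<g$, and $k_j=0$ for $g\le j\le d-1$. For $j<g$ we have $s(w_j)\le(1+k_j)s(w_{j+1})$, so
\[
s(w_1)\le\prod_{j=1}^{d-1}(1+k_j).
\]
For $j<g$, at least $2^{k_j-1}$ faces have last element $w_{j+1}$. These faces are different for different $j$, and they differ from $\emptyset$ and $\{w_1\}$. Therefore
\[
\sum_{j=1}^{d-1}2^{k_j}\le2(n-2)+(d-1)\le2\mu(d-1).
\]
By convexity, the mean of the $k_j$ is at most $1+\log_2\mu$. The inequality of the arithmetic and geometric means gives $s(w_1)\le(2+\log_2\mu)^{d-1}$.
\end{proof}

Up to a constant factor, the same size suffices to describe any set of states that is closed under bisimilarity. This applies to a single class, and to $\sem\Phi$ for an arbitrarily long formula $\Phi$.

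\begin{corollary}
In a visible automaton with at most $n$ states, every union of $\sim$-classes is defined by an until-free formula of size at most $2\sum_{i=2}^nL_\K(i)=O(L_\K(n))$.
\end{corollary}
\begin{proof}
Build a decision tree that applies the tests in order and skips those that are constant on the current block. Its leaves are the $\sim$-classes. Translate a leaf into $\true$ or $\neg\true$, and a node with test $\Psi_j$ into $(\Psi_j\wedge\Theta_1)\vee(\neg\Psi_j\wedge\Theta_0)$, where $\Theta_1$ and $\Theta_0$ translate its subtrees. Put $b_j=|X_j|$. Exactly $b_j-b_{j-1}$ nodes use $\Psi_j$. The scheme of the first $j$ tests has cost at most $b_{j-1}+1$: we have $j\le b_{j-1}$, and in the cancellative case all its faces except $\{j\}$ lie in $\Delta(X_{j-1})$. Thus $|\Psi_j|\le L_\K(i)$ whenever $b_{j-1}<i\le b_j$. Summing over $j$ proves the bound.
\end{proof}

\section{Examples of automata with specific semirings}\label{sec:ex}

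Theorem~\ref{thm:main} places no bound on the alphabet. We now apply it to familiar types of automata and show that the difference between the two cases is also present for small alphabets.

\subsection{Untimed, max/plus, min/plus and max/min automata}

These four semirings are idempotent, so the worst case is exactly $2^{n-2}$ for each of them. Two labels are already enough to force size $\Omega(\varphi^n)$. Up to a constant, this is the square of the worst case for a cancellative semiring with any number of labels.

\begin{theorem}
Let $\K$ be idempotent and $n,r\ge2$. Put $g_i=0$ for $i\le0$ and $g_i=1+g_{i-1}+\dots+g_{i-r}$ for $i\ge1$. Some flat automaton with $n$ states and $r$ labels has two non-bisimilar states that no formula of size less than $g_{n-1}$ separates. For $r=2$, this bound is $F_{n+1}-1$.
\end{theorem}
\begin{proof}
The states are $1,\dots,n$, and the labels are $a_c$ for the residues $c$ modulo $r$. Let $T(j,a_c,k)=\zero$ if $j\equiv c$ and $k\ge j$, and let all other weights be $\one$. Every entry of $\M$ is $\one$. With no propositions and with constant $\alpha$ and $\beta$, the automaton is flat.

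For $X\ne\emptyset$, the weight $\M_{a_c}(j,X)$ is $\zero$ if $j\equiv c$ and $j\le\min X$, and it is $\one$ otherwise. So if $\Theta$ defines $\{i,\dots,n\}$, then $\Theta\wedge[a_i]_{=\one}.\Theta$ defines $\{i+1,\dots,n\}$. Hence no two different states are bisimilar.

Consider a step formula $[a_c]_{\bowtie p}.\Theta$ that is not constant. Then $\sem\Theta\ne\emptyset$, and there is a largest state $j\le\min\sem\Theta$ with $j\equiv c$. We call $j$ the \emph{rank} of the formula. The formula defines the set of states $Z_j=\{j,j-r,j-2r,\dots\}$ or its complement.

We show by induction on the formula that rank at least $i\ge1$ implies size at least $g_i$. If some outermost step formula of $\Theta$ has rank at least $i$, the induction hypothesis applies to it. Otherwise, let $k=\min\sem\Theta\ge i$, and let $\max(1,i-r)\le l<i$. Since $\Theta$ separates $l$ and $k$, so does one of its outermost step formulas. That formula has a rank $j'<i$. Then $k\notin Z_{j'}$ and hence $l\in Z_{j'}$. As $j'<l+r$, this forces $j'=l$. Thus $\Theta$ has outermost step formulas of all these ranks $l$, and $1+|\Theta|\ge g_i$.

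A step formula that separates $n-1$ and $n$ has rank at least $n-1$, so Lemma~\ref{lem:flat} gives the bound. For $r=2$, induction gives $g_i=F_{i+2}-1$.
\end{proof}

\subsection{Probabilistic automata}

Probabilistic automata have nonnegative real weights, and both $\alpha$ and the rows of $\M$ are probability distributions. In Lemma~\ref{lem:can}, we may take $\alpha$ uniform and choose $e$ so that the common row sum of $\M$ is $1$. So the worst case for visible probabilistic automata with four or more labels is exactly $\tau(n)-1$. For $n=22$, size $327$ always suffices, whereas an untimed automaton may need size $1\,048\,576$.

For a fixed number of rounds, the polylogarithmic bound is asymptotically exact even for Markov chains, i.e., for probabilistic automata with one label.

\begin{theorem}
Fix $d\ge2$. For all large $n$, there is a visible Markov chain with at most $n$ states and with two states $x\not\sim_d y$ such that every formula that separates them contains at least $(1-o(1))(\log_2n)^{d-1}$ different atomic propositions.
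\end{theorem}
\begin{proof}
Let $k=\lfloor\log_2n-d\log_2\log_2n\rfloor$. As a scheme, take the complete $k$-ary tree whose root $v_0$ has height $d$. It has $k^{d-1}$ leaves and $I\le(d-1)k^{d-2}$ inner vertices. The states are its faces, of which there are $2+I(2^k-1)\le n$ for large $n$. Each leaf $u$ is a proposition that holds in the faces containing $u$. With $N_v$ as in Lemma~\ref{lem:can}, the probability of moving from $F$ to $G$ is
\[
|\{v\text{ inner}:G\in N_v(F)\}|\,/\,(I\,2^{k-1}).
\]
Let $\alpha$ be uniform and $\beta$ constant. The inner vertices have different sets of children, which is all that the evaluation of (\ref{eq:count}) uses. So for every vertex $v$, a formula of depth $h(v)$ defines the faces containing $v$. Hence $\{v_0\}\not\sim_d\emptyset$.

Fix a leaf $u$, and let $W$ be the set of vertices on the path from $v_0$ to $u$. Relate $F$ and $F'$ if $F\setminus W=F'\setminus W$. An inner vertex $v\notin W$ has $N_v(F)=N_v(F')$ for related faces. An inner vertex $v\in W$ has a child in $W$. Adding or removing that child is a bijection between $E_v$ and $O_v$ that preserves classes. In both cases, $v$ contributes the same probability from $F$ and from $F'$ to each class. So the relation is a bisimulation once the proposition $u$ is deleted, and it relates $\{v_0\}$ and $\emptyset$. A separating formula must therefore contain each of the $k^{d-1}$ propositions.
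\end{proof}

The last argument uses only invariance under bisimulation. The lower bound thus holds for every logic with this property, and also when subformulas are shared.

\subsection{Automata over the natural numbers}

A graph is an automaton over $\mathbb N$ with one label and with weights $0$ and $1$. The operators $[a]_{\ge p}$ are then those of graded modal logic, and $\sim_d$ is the partition after $d$ rounds of color refinement. Since $\mathbb N$ is cancellative, two vertices of an $n$-vertex graph that receive different colors in $d$ rounds are separated by a graded modal formula with at most $(2+\log_2 n)^{d-1}$ modal operators.

\section{Conclusions}\label{sec:concl}

We have extended the bisimulation theorem of Buchholz and Kemper to an equivalence with an optimal bound on formula size, for visible automata over totally ordered, zero-sum-free semirings. Over arbitrary alphabets, only two worst-case functions occur, namely $2^{n-2}$ and $\tau(n)-1$, and cancellation decides between them. The until operators do not improve the worst case. For tools, the result suggests using the conjunctions given by $\Delta$ instead of descriptions of whole blocks whenever the weights are cancellative.

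The upper bounds hold for every alphabet, but we have not determined the exact worst case for every fixed alphabet. For cancellative semirings, this leaves alphabets with fewer than four labels. For the other semirings, our automata that attain $2^{n-2}$ use a number of labels that grows with $n$.

\begin{thebibliography}{99}
\bibitem{ARS} R.~P. Anstee, L.~R\'onyai, and A.~Sali. Shattering news. \emph{Graphs and Combinatorics}, 18:59--73, 2002.
\bibitem{BN} B.~Bordais and D.~Neider. A framework for computing upper bounds in passive learning settings. arXiv:2504.03517, 2025.
\bibitem{BCG} M.~C. Browne, E.~M. Clarke, and O.~Grumberg. Characterizing finite Kripke structures in propositional temporal logic. \emph{Theoretical Computer Science}, 59:115--131, 1988.
\bibitem{BK} P.~Buchholz and P.~Kemper. Model checking for a class of weighted automata. arXiv:cs/0304021, 2003.
\bibitem{CFI} J.-Y. Cai, M.~F\"urer, and N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12:389--410, 1992.
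\bibitem{Cle} R.~Cleaveland. On automatically explaining bisimulation inequivalence. In \emph{Computer-Aided Verification (CAV '90)}, LNCS 531. Springer, 1991.
\bibitem{DEP} J.~Desharnais, A.~Edalat, and P.~Panangaden. Bisimulation for labelled Markov processes. \emph{Information and Computation}, 179:163--193, 2002.
\bibitem{FG} S.~Figueira and D.~Gor\'{\i}n. On the size of shortest modal descriptions. In \emph{Advances in Modal Logic}, volume~8, 2010.
\bibitem{FSWKN} J.~Forster, L.~Schr\"oder, P.~Wild, B.~K\"onig, and P.~Nora. Computing distinguishing formulae for threshold-based behavioural distances. arXiv:2602.12084, 2026.
\bibitem{GK} V.~Goranko and L.~B. Kuijer. On the length and depth of temporal formulae distinguishing non-bisimilar transition systems. In \emph{Temporal Representation and Reasoning (TIME)}, 2016.
\bibitem{HM} M.~Hennessy and R.~Milner. Algebraic laws for nondeterminism and concurrency. \emph{Journal of the ACM}, 32:137--161, 1985.
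\bibitem{LS} K.~G. Larsen and A.~Skou. Bisimulation through probabilistic testing. \emph{Information and Computation}, 94:1--28, 1991.
\bibitem{MG} J.~Martens and J.~F. Groote. Computing minimal distinguishing Hennessy-Milner formulas is NP-hard, but variants are tractable. arXiv:2307.05265, 2023.
\bibitem{Sch} L.~Schr\"oder. Expressivity of coalgebraic modal logic: the limits and beyond. \emph{Theoretical Computer Science}, 390:230--247, 2008.
\bibitem{WMS} T.~Wi{\ss}mann, S.~Milius, and L.~Schr\"oder. Quasilinear-time computation of generic modal witnesses for behavioural inequivalence. \emph{Logical Methods in Computer Science}, 18(4):6:1--6:48, 2022.
\end{thebibliography}

\end{document}
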